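# ExpFIVO: Tight Variational Bounds for Sequential Models with Polylogarithmically Many Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle filters give lower bounds on the log-likelihood of a sequential latent-variable model. With $n$ simulations per time step, the gap of these bounds is of order $T/n$ on a sequence of length $T$, so a tight bound has quadratic cost. We show that this cost is not necessary. We introduce ExpFIVO, which selects among short particle filters by exponential-noise maximization and charges for the lookahead that it discards. Its expectation is a lower bound on the log-likelihood without any mixing assumption. For strongly mixing models, its gap is at most $CT\exp(-cn^{1/3})$, so $O(\log^3(T/\epsilon))$ simulations per step give gap $\epsilon$. We prove that every simulation-based bound needs $\Omega(\log(T/\epsilon))$ simulations per step, and that every logarithm of an unbiased likelihood estimate needs $\Omega(T/\epsilon)$. We obtain a similar separation for annealed importance sampling. If the log-likelihood has variance at most $d$ under the tempered distributions, $\widetilde O(\sqrt d)$ well-mixed transitions give a tight bound, whereas unbiased estimators need $\Omega(d)$.

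## 1 Introduction

Latent-variable models are commonly trained by maximizing a lower bound on their log-likelihood. A lower bound is a safe objective, since the optimizer cannot gain by moving to parameters at which inference fails. Its gap, however, biases the learned model.

The standard way to reduce the gap is to take the logarithm of a better unbiased estimate of the likelihood. Such bounds are called *Monte Carlo objectives* (Mnih and Rezende 2016). They include the importance-weighted bound (Burda et al. 2016) and bounds based on annealed importance sampling (AIS; Neal 2001). For sequential data, the estimate usually comes from a particle filter. The resulting *filtering variational objective* (FIVO) was proposed by Maddison et al. (2017), Naesseth et al. (2018), and Le et al. (2018).

FIVO becomes expensive on long sequences. Its gap is asymptotically half the relative variance of the likelihood estimate (Maddison et al. 2017, Proposition 1). Even in a rapidly mixing model, keeping the gap bounded requires a number of particles proportional to the length $T$ (Bérard et al. 2014).

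The known remedies each give something up. Learned twisting functions (Lawson et al. 2022) help only to the extent that they approximate the likelihood of future observations. Jackknife corrections reduce bias but need not give a lower bound (Nowozin 2018). Randomized telescoping removes bias but has no fixed budget (Luo et al. 2020). This leaves the following question.

> *Must the number of particles grow linearly in $T$ for a generally valid variational bound to be tight on mixing models?*

We show that the answer is yes for every Monte Carlo objective that accesses the model by simulation, and no for variational bounds in general. Our bound, **ExpFIVO**, needs only polylogarithmically many particles.

The construction draws on several earlier ideas. Generating a lookahead block, discarding it, and correcting with a backward weight is the block sampling scheme of Doucet et al. (2006). Conditional particle filters are due to Andrieu et al. (2010), and reverse runs have been used to bound normalizing constants by Grosse et al. (2015) and Cusumano-Towner and Mansinghka (2017). Expected maxima under Gumbel noise represent log-partition functions (Hazan and Jaakkola 2012). Maximization under exponential noise is the permute-and-flip mechanism (McKenna and Sheldon 2020; Ding et al. 2021). Liu et al. (2026) and Shin et al. (2026) showed that the sample it selects converges geometrically to a tilted distribution. Our tightness proof uses the exact threshold-crossing probability from their analyses.

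Our contributions are the following.

- We introduce ExpFIVO and prove, without mixing assumptions, that its gap bounds the KL divergence from its sampled path to the posterior.
- We prove that polylogarithmically many particles make the gap vanish under mixing, and we bound the mean squared error of a single run.
- We prove a linear lower bound on the budget of Monte Carlo objectives and a logarithmic one for all variational bounds.
- We apply the same selection rule to AIS and obtain a nearly quadratic saving over Monte Carlo objectives.

## 2 Particle Bounds with Exponential Noise

A model consists of an initial state $x_0$, Markov kernels $P_t(x_{t-1},dx_t)$, and potentials $G_t(x_t)\in(0,\infty)$ for $t=1,\dots,T$. For $s\le u$, define

$$
\gamma_{s,u}^x(dx_{s+1:u}):=\prod_{t=s+1}^uP_t(x_{t-1},dx_t)\,G_t(x_t),\qquad x_s=x,
$$

and let $V_{s,u}(x)$ be its total mass, with $V_{s,s}=1$. The likelihood is $Z:=V_{0,T}(x_0)$, which we assume finite. The posterior is $\pi:=\gamma^{x_0}_{0,T}/Z$. In a hidden Markov model, $G_t$ is the likelihood of the $t$-th observation. A state may contain the past, so learned proposals and non-Markovian models are included.

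An algorithm can evaluate $G_t$ and can draw from $P_t(x,\cdot)$ at states of its choice. It has no other access to the kernels. It has *budget* $n$ if it makes at most $n$ draws from each $P_t$. Its output $L$ is a *variational bound* if $\mathbb E L\le\log Z$ for every model, subject to integrability. We write

$$
\operatorname{Gap}:=\log Z-\mathbb EL .
$$

A Monte Carlo objective satisfies the stronger condition $\mathbb Ee^L=Z$ for every model.

A particle filter with $N$ particles on the window $(s,u]$, started from $x$, consists of the following steps.

1. Draw $\xi^1_{s+1},\dots,\xi^N_{s+1}$ independently from $P_{s+1}(x,\cdot)$.
2. At each later time $t$, each particle independently picks a parent $i$ with probability proportional to $G_{t-1}(\xi_{t-1}^i)$ and moves according to $P_t$.
3. Return $W:=\prod_{t=s+1}^u\overline G_t$, where $\overline G_t:=N^{-1}\sum_iG_t(\xi^i_t)$. Also return the ancestral path $Y$ of a final particle chosen with probability proportional to $G_u$.

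FIVO is $\log W$ on the window $(0,T]$. The *conditional filter* with reference path $y$ is the same procedure, except that its first particle is fixed to $y_t$ at each time.

Let $H_K:=\sum_{j=1}^K1/j$. Our method has a block length $\ell$, a number of candidates $K$, and a filter size $N$.

> **Exponential-Noise Filtering Variational Objective (ExpFIVO)**
>
> Start with $s=0$ and $L=0$, and repeat the following stage with fresh randomness.
>
> 1. Set $u=\min\{s+2\ell,T\}$. Run $K$ independent filters on $(s,u]$ from $x_s$, obtaining $(W_j,Y_j)$.
> 2. Draw $E_1,\dots,E_K$ i.i.d. from $\mathrm{Exp}(1)$, and let $J$ maximize $\log W_j+E_j$. Add to $L$ the quantity
> $$A:=\log W_J+E_J-H_K .$$
> 3. If $u=T$, set $x_{s+1:T}=Y_J$ and return $(L,x_{1:T})$. Otherwise, set $x_{s+1:s+\ell}$ to the first half of $Y_J$, and call the second half $y$.
> 4. On $(s+\ell,u]$ from $x_{s+\ell}$, run one conditional filter with reference $y$, obtaining $W_0'$. Run $K$ independent ordinary filters there, obtaining $W'_1,\dots,W_K'$.
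> 5. Draw $E'_1,\dots,E'_K$ i.i.d. from $\mathrm{Exp}(1)$. Subtract from $L$ the quantity
> $$B:=\max\Big\{\log W'_0,\ \max_{1\le j\le K}(\log W_j'+E'_j)\Big\}-H_K .$$
> 6. Discard $y$ and increase $s$ by $\ell$.

Each time step lies in at most two windows of Step 1 and one window of Step 4. The budget is therefore at most $(3K+1)N$.

The term $A$ estimates the log-likelihood of the window, and $B$ estimates that of its discarded half. With centered Gumbel noise, the noisy maximum would average to the logarithm of the mean weight, whose bias is of order $1/K$. Exponential noise makes the biases of both $A$ and $B$ exponentially small for concentrated weights. The reference weight $W_0'$, which receives no noise, keeps the bound valid when the filters perform poorly.

## 3 Theoretical Guarantees

We first establish validity and convergence. We then prove lower bounds and derive a consequence for parameter estimation. Proofs not given here are in the appendices.

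### 3.1 Validity and Convergence

Let $q$ denote the law of the path returned by ExpFIVO.

**Theorem 3.1 (Validity).** *For all $\ell,K,N\ge1$ and every model in which the terms $A$ and $B$ are integrable,*

$$
\mathbb EL+D_{\mathrm{KL}}(q\Vert\pi)\le\log Z .
$$

FIVO has the same property (Naesseth et al. 2018), as a consequence of the unbiasedness of its likelihood estimate. Our proof does not use unbiasedness of $e^L$, and Theorem 3.5 shows that this property must be given up.

Tightness requires stability of the model. Write $\operatorname{osc}f:=\sup f-\inf f$. We call a model *$(\kappa,\psi)$-stable* if, for all $1\le t\le u\le T$ and $t+\ell\le T$,

$$
\operatorname{osc}\log (G_tV_{t,u})\le\log\kappa,
\qquad
\operatorname{osc}\log\frac{V_{t,T}}{V_{t,t+\ell}}\le\psi(\ell).
$$

The second condition limits what observations more than $\ell$ steps ahead reveal about the current state.

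**Theorem 3.2 (Gap Bound).** *If the model is $(\kappa,\psi)$-stable and $N\ge2\kappa^2\ell$, then $0\le\operatorname{Gap}\le\lceil T/\ell\rceil\,\delta$, where*

$$
\delta:=\psi(\ell)+(2+2\ell\log\kappa)\,e^{-K/6}+9e^{-N/(\kappa^2\ell)} .
$$

The three terms come from the finite lookahead, the finite number of candidates, and large deviations of the filters. No term of order $1/K$ or $1/N$ appears.

A model is *$(\alpha,g)$-strongly mixing*, for $0<\alpha\le1\le g$, if

$$
P_t(x,\cdot)\ge\alpha P_t(x',\cdot)\quad\text{and}\quad G_t(x)\le g\,G_t(x')
\qquad\text{for all }t,x,x'.
$$

This is the classical condition for time-uniform analysis of particle filters (Del Moral 2004).

**Corollary 3.3 (Polylogarithmic Budget).** *Given a budget $n$, take $\ell=K=\lfloor(n/4)^{1/3}\rfloor$ and $N=\ell^2$. There are constants $C,c,n_0>0$, depending only on $(\alpha,g)$, such that every $(\alpha,g)$-strongly mixing model satisfies*

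$$
D_{\mathrm{KL}}(q\Vert\pi)\le\operatorname{Gap}\le CT\exp(-cn^{1/3})\qquad\text{for all }n\ge n_0 .
$$

ExpFIVO therefore attains gap $\epsilon\le1/2$ with $O(T\log^3(T/\epsilon))$ draws in total, compared with order $T^2/\epsilon$ for FIVO. The algorithm does not use $\alpha$ or $g$.

The small bias does not come with an exploding variance.

**Theorem 3.4 (Mean Squared Error).** *Under the conditions of Corollary 3.3, after enlarging $C$,*

$$
\big(\mathbb E(L-\log Z)^2\big)^{1/2}\le C\sqrt{\lceil T/\ell\rceil}+CT\exp(-cn^{1/3}).
$$

With a polylogarithmic budget, one run thus has error $O(\sqrt T)$. At the same budget, the bias of FIVO alone can be $T/\operatorname{polylog}(T)$.

### 3.2 Lower Bounds

Consider the *Bernoulli models*, in which the states $X_t\sim\mathrm{Bernoulli}(p_t)$ are independent and $G_t(x)=1+x$. They are $(1,2)$-strongly mixing, and $Z=\prod_t(1+p_t)$.

**Theorem 3.5 (Monte Carlo Objectives).** *Suppose an algorithm makes at most $nT$ draws in total, with $n\ge1$, and satisfies $\mathbb Ee^L\le Z$ on every Bernoulli model. On the model with all $p_t=1/2$,*

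$$
\operatorname{Gap}\ge\frac{T}{36n}.
$$

The algorithm may be adaptive. The theorem thus covers all resampling rules, lookahead schemes, and nested filters with unbiased likelihood estimates. It also covers twisting functions learned from the same simulation budget.

**Theorem 3.6 (General Bounds).** *Suppose an algorithm has budget $n\ge1$, and its output is integrable with $\mathbb EL\le\log Z$ on every Bernoulli model. On some Bernoulli model,*

$$
\operatorname{Gap}\ge Te^{-4n}.
$$

The optimal budget for gap $\epsilon$ on strongly mixing models therefore lies between $\Omega(\log(T/\epsilon))$ and $O(\log^3(T/\epsilon))$. For Monte Carlo objectives, it is $\Omega(T/\epsilon)$.

### 3.3 Parameter Estimation

Let the model depend on a parameter $\vartheta$. Let $\vartheta^\star$ maximize $\log Z_\vartheta$, and let $\widehat\vartheta$ maximize the objective $\mathbb E_\vartheta L$. Assume the integrability condition of Theorem 3.1 throughout the family.

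**Corollary 3.7.** *Suppose the model at $\vartheta^\star$ is $(\alpha,g)$-strongly mixing. For $\epsilon\le1/2$, a budget $O(\log^3(T/\epsilon))$ ensures*

$$
\log Z_{\widehat\vartheta}\ge\log Z_{\vartheta^\star}-\epsilon .
$$

Indeed, $\log Z_{\widehat\vartheta}\ge\mathbb E_{\widehat\vartheta}L\ge\mathbb E_{\vartheta^\star}L\ge\log Z_{\vartheta^\star}-\epsilon$. Because the bound is valid everywhere, mixing is needed at only one parameter value.

Suppose also that $\alpha,g$ do not depend on $T$, and that for a constant $a>0$,

$$
\log Z_{\vartheta^\star}-\log Z_\vartheta\ge aT\min\{\Vert\vartheta-\vartheta^\star\Vert^2,1\}.
$$

Taking $\epsilon=1/T$ gives $\Vert\widehat\vartheta-\vartheta^\star\Vert=O(1/T)$. When these conditions hold with probability tending to one, the variational estimator has the same $\sqrt T$-limit law as maximum likelihood, at budget $O(\log^3T)$. By comparison, the efficiency results of Chérief-Abdellatif et al. (2025) for the importance-weighted bound use polynomially many samples per observation, for independent data.

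**Numerical Example.** Take the Bernoulli model with $p_t=1/2$, $T\ge2$, and budget $n=100$. By Theorem 3.5, every Monte Carlo objective has gap at least $2.7\times10^{-4}\,T$.

ExpFIVO with $\ell=N=1$ and $K=33$ meets this budget. Here $\psi=0$, the forward weights lie in $[1,4]$ with mean $9/4$, and the backward weights lie in $[1,2]$ with mean $3/2$. Applying Lemma A.4 at the largest weights, and summing decomposition (7) over the stages, gives

$$
\operatorname{Gap}\le T\big[(7/16)^{33}\log4+4^{-33}\big]<2\times10^{-12}\,T .
$$

## 4 Exponential Noise with AIS

AIS bounds the evidence of a model by passing through tempered distributions. Let $\pi_0$ be a prior, and let $\Phi$ be a log-likelihood with $\operatorname{osc}\Phi\le R$. Set

$$
Z_\beta:=\mathbb E_{\pi_0}e^{\beta\Phi},\qquad \pi_\beta(dx):=\frac{e^{\beta\Phi(x)}\pi_0(dx)}{Z_\beta},\qquad Z:=Z_1 .
$$

We are given Markov kernels $P_\beta$ that leave $\pi_\beta$ invariant. The AIS bound is valid whether or not these kernels mix. Even with perfect mixing, its gap decreases only inversely with the number of transitions (Grosse et al. 2013).

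We replace each transition by an exponential-noise selection. Nothing is discarded, so no backward term is needed.

> **ExpAIS**
>
> Draw $x_0\sim\pi_0$. For $s=0,\dots,S-1$:
>
> 1. Draw $Y_1,\dots,Y_K$ i.i.d. from $P_{s/S}(x_s,\cdot)$ and, independently, $E_1,\dots,E_K$ i.i.d. from $\mathrm{Exp}(1)$.
> 2. Let $J$ maximize $\Phi(Y_j)/S+E_j$.
> 3. Set $x_{s+1}=Y_J$ and $A_s=\Phi(Y_J)/S+E_J-H_K$.
>
> Return $L=\sum_sA_s$.

**Theorem 4.1.** *ExpAIS always satisfies $\mathbb EL\le\log Z$. Suppose that $\operatorname{Var}_{\pi_\beta}\Phi\le d$ for all $\beta\ge0$, and that $\sup_x\mathrm{TV}(P_\beta(x,\cdot),\pi_\beta)\le\eta$ for all $\beta\in[0,1]$. If $S^2\ge4d$, then*

$$
\operatorname{Gap}\le6Se^{-S^2/(2d)}+(S+R)e^{-K/6}+KR\eta .
$$

*Conversely, consider a Monte Carlo objective that makes at most $m\ge1$ draws from $\pi_0$ and the kernels. For each integer $d\ge1$, it has gap at least $d/(13m)$ on some model that satisfies these conditions with $R=d$ and $\eta=0$.*

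When $R$ is polynomial in $d$, gap $\epsilon$ is attained with

$$
SK=O\big(\sqrt d\,\log^{3/2}(d/\epsilon)\big)
$$

transitions of accuracy $\eta=\epsilon/(3KR)$. A kernel with worst-case mixing time $t_{\mathrm{mix}}$ reaches this accuracy in $O(t_{\mathrm{mix}}\log(d/\epsilon))$ iterations. Monte Carlo objectives need $\Omega(d/\epsilon)$ transitions even with exact samplers.

Cooling schedules of square-root length are known from approximate counting (Štefankovič et al. 2009). There, the number of samples per temperature is proportional to the length of the schedule. Theorem 4.1 shows that logarithmically many suffice for a tight variational bound.

## 5 Conclusion and Future Work

The quadratic cost of tight particle bounds comes from requiring an unbiased likelihood estimate. ExpFIVO drops this requirement, remains a lower bound, and is tight on strongly mixing models with polylogarithmically many particles.

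Three questions remain. First, our upper and lower bounds do not determine the optimal power of $\log(T/\epsilon)$, which lies between one and three. Second, our tightness results use uniform stability, and it would be useful to replace it by drift conditions on noncompact spaces. Finally, we have analyzed the objective itself. The variance of its gradient estimators and its empirical performance in training remain to be studied.

## Appendices

### A Proofs for Section 3.1

For i.i.d. copies $W_1,\dots,W_K$ of a weight $W$, and independent $\mathrm{Exp}(1)$ noises, define

$$
M:=\max_j(\log W_j+E_j),\qquad \Lambda(v):=\mathbb E\max\{v,M\}-H_K .
$$

The distribution function $F$ of $\log W+E$ satisfies

$$
1-F(v)=\mathbb E\min\{1,We^{-v}\}. \tag{1}
$$

Above the largest log-weight, the right side equals $e^{-v}\mathbb EW$. This is the threshold-crossing probability used by Liu et al. (2026).

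Write $\sigma_K(a):=\sum_{j=1}^Ka^j/j$. For $0\le a<1$, substituting $r=1-(1-a)e^{-y}$ gives

$$
\int_0^\infty\Big[1-\big(1-(1-a)e^{-y}\big)^K\Big]dy=\int_a^1\frac{1-r^K}{1-r}\,dr=H_K-\sigma_K(a). \tag{2}
$$

In particular, $\mathbb E\max_jE_j=H_K$.

**Lemma A.1.** *Let $(W_j,Y_j)$ be i.i.d. with $W_j>0$, independent of the noises. Let $f\ge0$ satisfy $\mathbb E[Wf(Y)]<\infty$. For any random index $J$,*

$$
\mathbb E\big[\log W_J+E_J-H_K+\log f(Y_J)\big]\le\log\mathbb E[Wf(Y)].
$$

*Proof.* Put $z=\mathbb E[Wf(Y)]$. If $z=0$, both sides are $-\infty$. Otherwise, (1) applied to $Wf(Y)$ shows that $\log(Wf(Y))+E$ exceeds $v$ with probability at most $\min\{1,ze^{-v}\}$. It is therefore stochastically dominated by $\log z+E$. The maximum of $K$ independent copies has expectation at most $\log z+H_K$, and the copy indexed by $J$ is at most this maximum. ∎

**Lemma A.2.** *For every positive weight $W$, we have $\mathbb E\big[We^{-\Lambda(\log W)}\big]\le1$.*

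*Proof.* If $\mathbb EM_+=\infty$, then $\Lambda=\infty$ and the claim is trivial. Otherwise, set

$$
k(v):=v-\Lambda(v)=H_K-\int_v^\infty(1-F(t)^K)\,dt .
$$

Then $k\le H_K$ and $k'=1-F^K$. Hence $e^k$ is bounded and has a bounded continuous derivative. Integration by parts against the exponential density gives

$$
e^{k(v)}=\mathbb E\big[e^{k(v+E)}(1-k'(v+E))\big]=\mathbb E\big[e^{k(v+E)}F(v+E)^K\big].
$$

By (1), $1-F(v+y)\ge e^{-y}(1-F(v))$ for $y\ge0$. Together with (2), this gives $k(v)\le\sigma_K(F(v))$. Since $F$ is continuous, $F(\log W+E)$ is uniform on $[0,1]$. Therefore

$$
\mathbb Ee^{k(\log W)}\le\int_0^1e^{\sigma_K(a)}a^K\,da=\Big[-(1-a)e^{\sigma_K(a)}\Big]_0^1=1,
$$

where we used $(1-a)\sigma_K'(a)=1-a^K$. ∎

The next identity is standard (Andrieu et al. 2010). Let $\mathbb E^y$ denote expectation under the conditional filter with reference $y$.

**Lemma A.3.** *For a filter on $(s,u]$ from $x$ and every measurable $f\ge0$,*

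$$
\mathbb E[Wf(Y,W)]=\int\gamma^x_{s,u}(dy)\,\mathbb E^y[f(y,W)].
$$

*Proof.* Fix the sequence of particle indices along the selected lineage. Its moves, its parent choices, and the final selection contribute the factor

$$
\prod_{t=s+1}^uP_t(y_{t-1},dy_t)\frac{G_t(y_t)}{N\overline G_t}
$$

to the joint law. The remaining factors give the law of the conditional filter, with the reference placed at those indices. Multiplication by $W$ turns the displayed factor into $N^{-(u-s)}\gamma_{s,u}^x(dy)$. By symmetry, all $N^{u-s}$ index sequences contribute equally. ∎

#### Proof of Theorem 3.1

Let $b(x_{s+\ell},y)$ be the conditional mean of $B$ given its starting state and reference path. It equals $\mathbb E^y\Lambda(\log W_0')$, where $\Lambda$ is defined by the ordinary filter on the same window. Jensen's inequality and Lemmas A.3 and A.2 give, for every $x'$,

$$
\int\gamma^{x'}_{s+\ell,u}(dy)\,e^{-b(x',y)}
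\le\int\gamma^{x'}_{s+\ell,u}(dy)\,\mathbb E^ye^{-\Lambda(\log W_0')}\le1. \tag{3}
$$

We interpret $e^{-b}$ as zero wherever $B$ is not conditionally integrable. Such paths are selected with probability zero.

Fix a bounded measurable function $\varphi$ of the whole path, and define

$$
U_s(x_{1:s}):=\int\gamma_{s,T}^{x_s}(dx_{s+1:T})\,e^{\varphi(x_{1:T})}.
$$

Let $\mathcal R_s$ be $\varphi$ of the returned path plus all contributions to $L$ from the stage starting at $s$ onward. We prove by backward induction that, almost surely,

$$
\mathbb E[\mathcal R_s\mid x_{1:s}]\le\log U_s(x_{1:s}).
$$

We may assume that $U_s$ is finite. For the last stage, apply Lemma A.1 with $f=e^\varphi$, and use Lemma A.3.

For an earlier stage, take

$$
f(x_{s+1:s+\ell},y):=U_{s+\ell}(x_{1:s+\ell})\,e^{-b(x_{s+\ell},y)} .
$$

Integrating first over $y$ and using (3), we obtain $\int f\,d\gamma^{x_s}_{s,u}\le U_s(x_{1:s})$. Lemmas A.1 and A.3 therefore yield

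$$
\mathbb E\big[A-B+\log U_{s+\ell}(x_{1:s+\ell})\,\big|\,x_{1:s}\big]\le\log U_s(x_{1:s}), \tag{4}
$$

which completes the induction.

At $s=0$, the result reads

$$
\mathbb EL+\mathbb E_q\varphi-\log\mathbb E_\pi e^\varphi\le\log Z .
$$

Taking the supremum over $\varphi$ proves the theorem, by the Donsker–Varadhan formula. ∎

We need two more lemmas for tightness.

**Lemma A.4.** *Let $\mathbb EW=z$ and $W\ge ze^{-\Delta}$. For $\lambda\ge1$, put $\theta:=\mathbb E(W/z-\lambda)_+$. Then*

$$
\mathbb EM-H_K\ge\log z+\log(1-\theta)-(\Delta+\log\lambda)\Big(1-\frac{1-\theta}{\lambda}\Big)^K,
$$

$$
\Lambda(v)\le\log z+\sum_{j>K}\frac{(1-1/\lambda)^j}{j}+\big(v-\log(\lambda z)\big)_+ .
$$

*In particular, if $\lambda=e$ and $\theta\le1/2$, then*

$$
\mathbb EM-H_K\ge\log z-2\theta-(1+\Delta)e^{-K/6}, \tag{5}
$$

$$
\Lambda(v)\le\log z+e^{-K/6}+(v-\log z-1)_+ . \tag{6}
$$

*Proof.* Let $\tau=\log(\lambda z)$. Replace each weight by $\min\{W_j,\lambda z\}$, and call the resulting maximum $M'\le M$. The clipped weight has mean $z(1-\theta)$. Put $\rho=1-(1-\theta)/\lambda$. By (1) and (2), we have $\Pr(M'<\tau)=\rho^K$ and

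$$
\mathbb E\max\{\tau,M'\}=\tau+H_K-\sigma_K(\rho)\ge\tau+H_K+\log(1-\rho)=H_K+\log\big(z(1-\theta)\big).
$$

Also, $(\tau-M')_+\le\Delta+\log\lambda$. Subtracting $\mathbb E(\tau-M')_+$ proves the first inequality.

For the second, use $\max\{v,M\}\le\max\{\tau,M\}+(v-\tau)_+$. Since $1-F(t)\le ze^{-t}$, equation (2) gives

$$
\mathbb E\max\{\tau,M\}\le\tau+H_K-\sigma_K(1-1/\lambda).
$$

The claim follows from $\log\lambda=\sum_{j\ge1}(1-1/\lambda)^j/j$.

For (5), use $\log(1-\theta)\ge-2\theta$ and $1/(2e)>1/6$. For (6), the series is at most $(1-1/e)^K(e-1)/(K+1)\le e^{-K/6}$. ∎

**Lemma A.5.** *Assume the conditions of Theorem 3.2, and put $\overline\theta:=\exp(1-N/(\kappa^2\ell))\le1/2$. Consider a filter on $(s,u]$ from $x$, with $u-s\le2\ell$ and $z=V_{s,u}(x)$.*

1. *The ordinary filter satisfies $W\ge z\kappa^{-2\ell}$ and $\mathbb E(W/z-e)_+\le\overline\theta$.*
2. *If $u-s\le\ell$, then $\mathbb E^y(\log(W/z)-1)_+\le\overline\theta$ for every reference $y$.*
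3. *For both filters, the second moment of $\log(W/z)$ is at most $C_\kappa\ell/N$.*

*Proof.* Put $h_t=G_tV_{t,u}$ and $\overline h_t=N^{-1}\sum_ih_t(\xi^i_t)$. Let $c_t$ be the conditional mean of $h_t$ at a newly drawn particle, given the earlier generations. Since $P_th_t=V_{t-1,u}$,

$$
c_{s+1}=z,\qquad c_t=\overline h_{t-1}/\overline G_{t-1}\quad(t>s+1).
$$

Set $R_t=\overline h_t/c_t$. Since $h_u=G_u$, the product telescopes:

$$
W/z=\prod_{t=s+1}^uR_t .
$$

Stability gives $h_t/c_t\in[1/\kappa,\kappa]$, which proves the lower bound on $W$.

Take $p=2N/(\kappa^2\ell)\ge4$, so that $\overline\theta=e^{1-p/2}$. In the ordinary filter, $R_t$ averages $N$ conditionally independent variables with mean one. The inequality $r^p\le e^{p(r-1)}$ and Hoeffding's lemma give

$$
\mathbb E[R_t^p\mid\text{past}]\le e^{p^2\kappa^2/(8N)}.
$$

Thus $\mathbb E(W/z)^p\le e^{p/2}$. Part 1 follows from $(w-e)_+\le e^{1-p}w^p$.

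In the conditional filter, the fixed particle contributes at most $\kappa/N$ to $R_t-1$. Over at most $\ell$ steps,

$$
\mathbb E^y(W/z)^p\le\exp\Big(\frac{p\kappa\ell}N+\frac{p^2\kappa^2\ell}{8N}\Big)\le e^{2+p/4}.
$$

Using $v_+\le e^{pv-1}$ bounds the expectation in Part 2 by $e^{1-3p/4}\le\overline\theta$.

For Part 3, in either filter $R_t-1$ is a martingale difference plus a term of magnitude at most $\kappa/N$. The martingale difference has fourth moment $O_\kappa(N^{-2})$. Moreover, $|\log R_t-(R_t-1)|\le\kappa(R_t-1)^2$. Orthogonality of martingale differences and the triangle inequality give

$$
\Vert\log(W/z)\Vert_2=O_\kappa\big(\sqrt{\ell/N}+\ell/N\big),
$$

which suffices because $\ell\le N$. ∎

#### Proof of Theorem 3.2

Stability makes each $\log G_t$ bounded, so all terms are integrable. For a nonfinal stage, define

$$
D_s:=A-B+\log V_{s+\ell,T}(x_{s+\ell})-\log V_{s,T}(x_s).
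$$

For the final stage, define $D_s:=A-\log V_{s,T}(x_s)$. These terms sum to $L-\log Z$.

In a nonfinal stage, let $r=V_{s+\ell,T}/V_{s+\ell,u}$. Then

$$
\begin{aligned}
D_s={}&\big[A-\log V_{s,u}(x_s)\big]-\big[B-\log V_{s+\ell,u}(x_{s+\ell})\big]\\
&+\Big[\log r(x_{s+\ell})-\log\frac{V_{s,T}(x_s)}{V_{s,u}(x_s)}\Big].
\end{aligned}\tag{7}
$$

Condition on the history before this stage. By (5) and Lemma A.5, the first bracket has mean at least

$$
-2\overline\theta-(1+2\ell\log\kappa)e^{-K/6}.
$$

By (6) and Lemma A.5, the second bracket has mean at most $e^{-K/6}+\overline\theta$, whichever path was selected.

The ratio $V_{s,T}(x_s)/V_{s,u}(x_s)$ is the mean of $r(X_{s+\ell})$ under the normalized measure $\gamma_{s,u}^{x_s}$. It therefore lies between $\inf r$ and $\sup r$, and the third bracket has magnitude at most $\psi(\ell)$.

Since $3e<9$, the conditional mean of $D_s$ is at least $-\delta$. The final stage contains only the first bracket and satisfies the same bound. There are at most $\lceil T/\ell\rceil$ stages, which proves the upper bound on the gap. Its nonnegativity follows from Theorem 3.1. ∎

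#### Proof of Corollary 3.3

The budget is $(3\ell+1)\ell^2\le4\ell^3\le n$. Strong mixing gives $V_{t,u}(x)\ge\alpha V_{t,u}(x')$, so we may take $\kappa=g/\alpha$.

To bound $\psi$, fix $u=s+\ell$ and define the Markov kernels

$$
Q_t(x,dy):=\frac{P_t(x,dy)\,G_t(y)V_{t,u}(y)}{V_{t-1,u}(x)}.
$$

They satisfy $Q_t(x,\cdot)\ge\alpha^2Q_t(x',\cdot)$, so each contracts oscillations by a factor of at most $1-\alpha^2$. Furthermore,

$$
V_{s,T}/V_{s,u}=Q_{s+1}\cdots Q_uV_{u,T}.
$$

This function is at least $\inf V_{u,T}$, and its oscillation is at most $(1-\alpha^2)^\ell\alpha^{-1}\inf V_{u,T}$. We may therefore take $\psi(\ell)=\alpha^{-1}(1-\alpha^2)^\ell$.

For $\ell\ge2\kappa^2$, Theorem 3.2 applies, and each term of $\delta$ decays exponentially in $\ell$. The KL bound follows from Theorem 3.1. ∎

#### Proof of Theorem 3.4

Each of the first two brackets in (7) has magnitude at most

$$
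\max_j|\log(W_j/z)|+\big|\max_jE_j-H_K\big|.
$$

Here the weights, noises, and normalizer $z$ belong to the corresponding window, and the first maximum includes the reference weight when there is one.

By Lemma A.5, the first term has second moment at most $(K+1)C_\kappa\ell/N\le2C_\kappa$. The second has second moment $\sum_{j\le K}j^{-2}<2$. The third bracket is bounded by $\alpha^{-1}$. Each $D_s$ thus has conditional second moment bounded by a constant.

By (4) with $\varphi=0$ and the proof of Theorem 3.2, its conditional mean lies in $[-\delta,0]$. Splitting $\sum_sD_s$ into a martingale and the sum of its conditional means gives

$$
\Vert L-\log Z\Vert_2\le C\sqrt{\lceil T/\ell\rceil}+\lceil T/\ell\rceil\delta .
$$

The bound on $\delta$ from Corollary 3.3 completes the proof. ∎

### B Proofs for Section 3.2

#### Proof of Theorem 3.5

Let $\mathbb P$ and $\mathbb Q$ be the laws of the algorithm's transcript, including its internal randomness, under two models. If $\mathbb E_{\mathbb Q}e^L\le Z_{\mathbb Q}$, the Donsker–Varadhan inequality gives

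$$
\log Z_{\mathbb P}-\mathbb E_{\mathbb P}L\ge\log\frac{Z_{\mathbb P}}{Z_{\mathbb Q}}-D_{\mathrm{KL}}(\mathbb P\Vert\mathbb Q). \tag{8}
$$

Take $p_t=1/2$ under $\mathbb P$ and $p_t=1/2-a$ under $\mathbb Q$, where $0<a\le1/4$. Then $\log(Z_{\mathbb P}/Z_{\mathbb Q})\ge2aT/3$.

Each draw contributes $-\tfrac12\log(1-4a^2)\le4a^2$ to the divergence. By the chain rule, the gap is at least $2aT/3-4a^2nT$. Choosing $a=1/(12n)$ proves the result. ∎

#### Proof of Theorem 3.6

We use two priors with matching moments, as in Lepski et al. (1999). Draw in advance the $n$ available bits for each time step. Conditioning on these bits shows that $\mathbb EL$ is a polynomial in $(p_1,\dots,p_T)$ with degree at most $n$ in each variable.

Place mass $2^{-n}\binom{n+1}{j}$ at $j/(n+1)$ for $j=0,\dots,n+1$. The even and odd indices define two probability measures. Their difference is a multiple of the $(n+1)$-st finite difference, so their moments agree through degree $n$.

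By the mean value theorem for finite differences, their integrals of $\log(1+p)$ differ in absolute value by at least

$$
2^{-n}\,\frac{n!}{2^{n+1}(n+1)^{n+1}}\ge\frac{e^{-n}}{2^{2n+1}(n+1)}\ge e^{-4n}.
$$

Here we used $n!\ge((n+1)/e)^n$ and $2(n+1)\le4^n$.

Under the two corresponding product priors, $\mathbb EL$ has the same average, while the averages of $\log Z$ differ by at least $Te^{-4n}$. Both average gaps are nonnegative. One of them is therefore at least $Te^{-4n}$, and so is the gap of some model in its support. ∎

### C Proofs for Section 4

#### Proof of Theorem 4.1

*Validity.* Put $U_S=1$ and $U_s=P_{s/S}(e^{\Phi/S}U_{s+1})$. Lemma A.1 gives

$$
\mathbb E[A_s+\log U_{s+1}(x_{s+1})\mid x_s]\le\log U_s(x_s).
$$

Summing and applying Jensen's inequality yields $\mathbb EL\le\log\mathbb E_{\pi_0}U_0$. By invariance of the kernels, $Z_{s/S}\,\mathbb E_{\pi_{s/S}}U_s$ does not depend on $s$. Hence $\mathbb E_{\pi_0}U_0=Z$.

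*Tightness.* First suppose that the candidates at $\beta=s/S$ are exact draws from $\pi_\beta$. The weight $W=e^{\Phi(Y)/S}$ has mean $z=Z_{\beta+1/S}/Z_\beta$ and satisfies $W\ge ze^{-R/S}$.

The function $\zeta(\beta)=\log Z_\beta$ satisfies $0\le\zeta''\le d$. With $p=S^2/d\ge4$,

$$
\log\mathbb E(W/z)^p\le\zeta(\beta+p/S)-\zeta(\beta)-\frac pS\zeta'(\beta)\le\frac{p^2d}{2S^2}=\frac p2 .
$$

Thus $\mathbb E(W/z-e)_+\le e^{1-p/2}\le1/2$. Inequality (5) gives

$$
\mathbb EA_s\ge\log z-6e^{-S^2/(2d)}-(1+R/S)e^{-K/6}.
$$

Given $x_s$, the actual candidates can be coupled to exact draws with failure probability at most $K\eta$. With the same noises, the two values of $A_s$ differ by at most $R/S$. Summing over $s$ proves the gap bound.

*Converse.* We use a change of measure. A related query lower bound for estimating partition functions is due to Kolmogorov (2018).

Let $\Phi(x)=\sum_{i=1}^dx_i$ on $\{0,1\}^d$. Let $\pi_0$ have independent coordinates with log-odds $v$, and let $P_\beta$ sample exactly from $\pi_\beta$. The stated conditions hold, and

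$$
\log Z=d\log\frac{1+e^{v+1}}{1+e^v}.
$$

The derivative of this expression in $v$ is at least $d/5$ on $[-1,0]$.

Compare $v=0$ with $v=-a$, where $0<a\le1$. Bernoulli variances are at most $1/4$, so a draw at any temperature has KL divergence at most $da^2/8$ between the two models. By (8), the gap at $v=0$ is at least $da/5-mda^2/8$. Taking $a=4/(5m)$ gives $2d/(25m)\ge d/(13m)$. ∎
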